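\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\title{A reflection principle for Moran-type bounds in a frequency-dependent Wright-Fisher model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the diffusion limit, a Wright-Fisher population of size $N$ has the same fixation probabilities as a Moran population of size $2N$. We show that an exact inequality lies behind this correspondence. A type with constant relative fitness $r>1$ that starts with $i\leq N/2$ individuals fixes with probability at least $(1-r^{-2i})/(1-r^{-2N})$, for every $N$. Neither the exponent $2$ nor the range $i\leq N/2$ can be improved. In this range the approximation of Sella and Hirsh is therefore a rigorous lower bound, and its relative error is at most $7\%$. The proof replaces Moran's supermartingale by a reflection argument, which also applies to frequency-dependent selection. For large $N$ it gives explicit exponential bounds in $2\times2$ games with no dominant strategy, provided that one strategy can invade and has both the larger sum and the larger product of fitnesses. For a single deleterious mutant we prove the same lower bound for every $r<1$, once $N$ exceeds an absolute constant.
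\end{abstract}

\section{Introduction}

The Moran process and the Wright-Fisher process are the two standard models of evolutionary games in a finite population \cite{IN,NSTF}. The first is a birth and death chain, and its fixation probabilities are explicit. The second replaces the whole population at each step, and no comparable formula is available. Its fixation probabilities are usually studied through diffusion limits, weak selection expansions or branching approximations \cite{CS,Ewens,IN}.

Estimates valid at a given population size and selection strength go back to Moran \cite{Moran}, who bounded the fixation probability of $i$ advantageous individuals among $N$ by expressions of the form
\[
S_N(i,\rho)=\frac{1-\rho^i}{1-\rho^N}.
\]
Chumley, Aydogmus, Matzavinos and Roitershtein \cite{CAMR} extended these bounds to games with a dominant strategy. Suppose that the fitness of the dominated strategy is never more than $\gamma<1$ times that of the dominant one. They obtain the lower bound $S_N(i,e^{-2(1-\gamma)})$ for the Wright-Fisher process and, in their appendix, the lower bound $S_N(i,\gamma)$ for the Moran process.

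The second bound is attained under constant selection, while the first is not. Diffusion theory suggests what the right Wright-Fisher constant might be, since it matches a Wright-Fisher population with a Moran population twice as large \cite{Bridge,Ewens}, and $S_{2N}(2i,\gamma)=S_N(i,\gamma^2)$. This leads to the question studied here:
\begin{quote}
\emph{Does the Wright-Fisher process satisfy the Moran-type lower bound with $\rho=\gamma^2$, at every population size and every strength of selection?}
\end{quote}
We prove that it does exactly when $i\leq N/2$. Moran's method cannot give this result, because the required supermartingale inequality fails whenever the advantageous type is in the majority. We instead pair each state $i$ with its mirror image $N-i$. The square $\gamma^2$ then appears as the product of the fitness ratios at these two states, and this also allows us to treat games in which neither strategy is dominant.

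Section~\ref{model} describes the model. Section~\ref{results} states the results and relates them to earlier work. Section~\ref{conclusion} lists the conclusions and the cases left open, and Section~\ref{proofs} contains the proofs.

\section{Mathematical model}
\label{model}

We use the model of Imhof and Nowak \cite{IN}. Two strategies $A$ and $B$ interact according to the payoff matrix
\[
\begin{array}{c|cc} &A&B\\ \hline A&a&b\\ B&c&d\end{array}
\]
with positive entries. For a selection parameter $w\in(0,1]$ put $\bar a=1-w+wa$, and define $\bar b,\bar c,\bar d$ in the same way. Let $N\geq2$, $\Omega_N=\{0,\ldots,N\}$ and $\Omega_N^o=\{1,\ldots,N-1\}$. When $i$ individuals play $A$, the fitnesses of $A$ and $B$ and their ratio are
\[
f_N(i)=\frac{\bar a(i-1)+\bar b(N-i)}{N-1},\qquad
g_N(i)=\frac{\bar ci+\bar d(N-i-1)}{N-1},\qquad
\gamma_N(i)=\frac{g_N(i)}{f_N(i)}.
\]
We use these formulas for all real $i\in[1,N-1]$. Let $X_t$ be the number of $A$ players in generation $t$. The states $0$ and $N$ are absorbing. Given $X_t=i\in\Omega_N^o$, the variable $X_{t+1}$ is binomial $BIN(N,\xi_N(i))$, where
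\begin{equation}
\label{odds}
\frac{\xi_N(i)}{1-\xi_N(i)}=\frac{i}{(N-i)\gamma_N(i)}.
\end{equation}
We write $T$ for the absorption time, $P_i$ and $E_i$ for probability and expectation given $X_0=i$, and $p_N(i)=P_i(X_T=N)$. \emph{Constant selection with relative fitness $r$} is the classical case $\gamma_N\equiv1/r$.

More generally, a chain of this form with arbitrary success probabilities
\[
0<\xi_N(1)\leq\cdots\leq\xi_N(N-1)<1
\]
will be called a \emph{monotone binomial process}, and \eqref{odds} then defines $\gamma_N$ on $\Omega_N^o$. Every game gives such a process (compare \cite{CAMR,IN}), because $f_N(i)/(N-i)$ increases in $i$ and $g_N(i)/i$ decreases. Binomial laws increase stochastically with the success probability. Hence the transition kernel of a monotone binomial process preserves monotone functions, and in particular $p_N$ is non-decreasing.

The standing hypothesis of \cite{CAMR} is that $A$ is dominant, that is, $a>c$ and $b>d$. For large populations we will use the following weaker condition.

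\begin{assume}
\label{assume}
$\bar b>\bar d,\quad \bar a+\bar b>\bar c+\bar d,\quad \bar a\bar b>\bar c\bar d.$
\end{assume}

The first inequality says that $A$ can invade $B$, and the second is risk dominance. The third is equivalent to $(1-w)(a+b-c-d)+w(ab-cd)>0$. It follows from the second when $w$ is small, and for every $w$ when $ab>cd$. The assumption allows $a<c$, as in hawk-dove games.

For $r>1$ we denote by $q(r)$ the root in $(0,1)$ of $q=e^{-r(1-q)}$. We will also use that $S_N(i,\rho)=\sum_{k<i}\rho^k/\sum_{k<N}\rho^k$ is non-increasing in $\rho$.

\section{Results and discussion}
\label{results}

After a summary, we present the reflection principle and its consequences for games and for constant selection at a fixed population size. We then turn to large populations and to numerical examples.

\subsection{Preliminary discussion}

The answer to the question in the introduction is as follows.

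\begin{theorem}[The optimal lower bound]
\label{summary}
Let $N\geq2$, and suppose that $\gamma_N\leq\gamma<1$ on $\Omega_N^o$. Then
\begin{equation}
\label{main}
p_N(i)\geq\frac{1-\gamma^{2i}}{1-\gamma^{2N}},\qquad 1\leq i\leq N/2.
\end{equation}
For each $N$ and each $i$ with $N/2<i<N$, this inequality fails for some game satisfying the hypothesis. The same is true for each $N$ and each $i\in\Omega_N^o$ if $\gamma^2$ is replaced by $\gamma^k$ with a fixed $k>2$.
\end{theorem}

Since $\gamma<e^{-(1-\gamma)}$, the bound \eqref{main} is strictly stronger in its range than those of \cite{CAMR,Moran}. The difference is largest under strong selection. For $i=1$ and large $N$, the earlier bound approaches $1-e^{-2}$ as $\gamma\to0$, whereas \eqref{main} approaches the correct value $1$.

The closest earlier refinements are those of Arnold \cite{Arnold} and Buckley and Seneta \cite{BS}, who optimize the constants within Moran's method. We show below that for constant selection and $N\geq3$ that method cannot reach $\gamma^2$. Related bounds for additive diploid selection are due to B\"urger and Ewens \cite{BE}.

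The expression in \eqref{main} is itself not new. For $i=1$, Sella and Hirsh \cite{SH} proposed it as an approximation that improves on Kimura's diffusion formula \cite{Kimura}; see also \cite{Cash} for an earlier refinement of that formula. We know of no earlier proof that it is a bound.

\subsection{Moran's bounds and a reflection principle}

Moran's method starts from a constant $\rho\in(0,1)$ such that
\begin{equation}
\label{M}
\bigl(1-\xi_N(i)+\rho\,\xi_N(i)\bigr)^N\leq\rho^i.
\end{equation}
If \eqref{M} holds for every $i\in\Omega_N^o$, then $\rho^{X_t}$ is a supermartingale, and optional stopping gives $p_N(i)\geq S_N(i,\rho)$. The reverse inequalities give an upper bound. The following lemma restates \eqref{M} in terms of fitness.

\begin{lemma}
\label{profile}
For $\rho=e^{-2s}\in(0,1)$ and $x\in(0,1)$, let
\[
\ell_\rho(x)=e^s\,\frac{\sinh(sx)/x}{\sinh(s(1-x))/(1-x)}.
\]
Then \eqref{M} is equivalent to $1/\gamma_N(i)\geq\ell_\rho(i/N)$, with the same cases of equality. The function $\ell_\rho$ is strictly increasing, and
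\[
\ell_\rho(0+)=\frac{\log(1/\rho)}{1-\rho},\qquad
\ell_\rho(1/2)=\rho^{-1/2},\qquad
\ell_\rho(x)\,\ell_\rho(1-x)=\rho^{-1}.
\]
\end{lemma}

Since $\ell_{q(r)}(0+)=r$, Moran's method gives, for $r>1$,
\begin{equation}
\label{upper}
1/\gamma_N\leq r\ \mbox{ on }\Omega_N^o\quad\Longrightarrow\quad p_N(i)\leq S_N(i,q(r))\ \mbox{ for all }i.
\end{equation}
On the other hand, under constant selection with $\rho=r^{-2}$, the lemma shows that \eqref{M} holds for $i\leq N/2$ and fails for every $i\in\Omega_N^o$ with $i>N/2$. Our main tool overcomes this failure.

\begin{theorem}[Reflection principle]
\label{reflection}
Let $X$ be a monotone binomial process and let $\rho\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose that for all $1\leq i\leq N/2$ we have \eqref{M} and
\begin{equation}
\label{R}
\gamma_N(i)\,\gamma_N(N-i)\leq\rho.
\end{equation}
Then $E_i\rho^{X_t}\leq\rho^i$ for all $t\geq0$ and $i\leq N/2$, and $p_N(i)\geq S_N(i,\rho)$ for $i\leq N/2$.
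\item[(b)] If both \eqref{M} and \eqref{R} are reversed for all $1\leq i\leq N/2$, then both conclusions are reversed.
\end{itemize}
\end{theorem}

By Lemma~\ref{profile}, if \eqref{M} holds at both $i$ and $N-i$, then so does \eqref{R}. Thus, for $i\leq N/2$, the theorem contains every bound that Moran's method can produce. Its hypotheses also allow the drift to be negative at states above $N/2$.

For a game it is enough to know the fitness ratio at three points.

\begin{theorem}
\label{games}
For any game and any $N\geq2$, let
\[
\rho_N=\max\bigl\{\gamma_N(1)^2,\ \gamma_N(N/2)^2,\ \gamma_N(1)\gamma_N(N-1)\bigr\}.
\]
Suppose that $\rho_N<1$, and put
\[
r_N=\frac1{\min\{\gamma_N(1),\gamma_N(N/2)\}},\qquad
\theta_N=\min\bigl\{q(r_N),\ \gamma_N(1)\gamma_N(N-1)\bigr\}.
\]
Then
\[
S_N(i,\rho_N)\leq p_N(i)\leq S_N(i,\theta_N),\qquad 1\leq i\leq N/2.
\]
\end{theorem}

\subsection{The classical Wright-Fisher chain}

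Under constant selection the lower bound is accurate uniformly in all the parameters.

\begin{theorem}
\label{classical}
Consider constant selection with relative fitness $r=e^s$.
\begin{itemize}
\item[(i)] For all $r>1$, $N\geq2$ and $1\leq i\leq N/2$,
\[
0.93\,p_N(i)\leq\frac{1-r^{-2i}}{1-r^{-2N}}\leq p_N(i).
\]
The second inequality is an equality for $N=2$ and is strict for $N\geq3$.
\item[(ii)] For fixed $N$ and $x=i/N$, as $s\to0$,
\[
p_N(i)-\frac{1-r^{-2i}}{1-r^{-2N}}=\frac{N^2s^2}{6(3N-2)}\,x(1-x)(1-2x)+O(|s|^3).
\]
\end{itemize}
\end{theorem}

Part (ii) is a weak selection expansion of the usual kind, and it provides the sharpness statements in Theorem~\ref{summary}. The equality at $N=2$ shows in addition that, for any given $\gamma$, no constant smaller than $\gamma^2$ works for all population sizes.

\subsection{Large populations}

As $N\to\infty$, the constant $\rho_N$ converges to
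\[
\rho_\infty=\max\Bigl\{\Bigl(\frac{\bar d}{\bar b}\Bigr)^2,\ \Bigl(\frac{\bar c+\bar d}{\bar a+\bar b}\Bigr)^2,\ \frac{\bar c\bar d}{\bar a\bar b}\Bigr\},
\]
and Assumption~\ref{assume} says exactly that $\rho_\infty<1$. As a result, the exponential bounds and the branching limit of \cite{CAMR} hold without dominance.

\begin{theorem}
\label{large}
Fix the payoff matrix and $w$.
\begin{itemize}
\item[(i)] Let Assumption~\ref{assume} hold. Take any $\rho\in(\sqrt{\rho_\infty},1)$ and let $\theta=q\bigl(\max\{\bar a,\bar b\}/\min\{\bar c,\bar d\}\bigr)$. For all sufficiently large $N$,
\[
S_N(i,\rho)\leq p_N(i)\leq S_N(i,\theta),\qquad i\in\Omega_N.
\]
Moreover, $\lim_{N\to\infty}p_N(i)=1-q(\bar b/\bar d)^i$ for each fixed $i$.
\item[(ii)] If $b\leq d$, or if both $\bar a+\bar b<\bar c+\bar d$ and $\bar a\bar b<\bar c\bar d$, then $\lim_{N\to\infty}p_N(i)=0$ for each fixed $i$.
\end{itemize}
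\end{theorem}

The theorem determines the limit for every $w\in(0,1]$ whenever $(a+b-c-d)(ab-cd)>0$. This includes all games with $b=c$ and $a\neq d$, which correspond to diploid selection with unequal homozygotes and arbitrary dominance. For the Moran process, games with a stable mixed equilibrium were analyzed through the explicit formula in \cite{AS} and by WKB methods in \cite{AM}. A continuous approximation covering both processes under weak selection is developed in \cite{CS}.

Our last result concerns a single mutant that may be at a disadvantage. Its proof does not use Theorem~\ref{reflection}.

\begin{theorem}
\label{deleterious}
There is an absolute constant $N_1$ with the following property. For every $N\geq N_1$, every $\gamma>1$ and every game with $\gamma_N\leq\gamma$ on $\Omega_N^o$,
\[
p_N(1)>\frac{\gamma^2-1}{\gamma^{2N}-1}.
\]
\end{theorem}

Together with Theorem~\ref{classical}, this shows that for $N\geq N_1$ the Sella-Hirsh formula never overestimates the fixation probability of a single mutant, whatever its fitness.

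\subsection{Numerical examples}

For $N=3$ and $r=2$, solving the two linear equations gives $p_3(1)=269/349\approx0.7708$. The bound \eqref{main} is $16/21\approx0.7619$, and that of \cite{CAMR,Moran} is about $0.6652$. At $i=2$ the comparison reverses, since $p_3(2)=332/349<20/21=S_3(2,1/4)$.

The example in \cite{CAMR} has $(a,b,c,d)=(4,2,3,1)$, $w=0.3$ and $N=100$. With the best $\gamma$ for this population size, the lower bound of that paper for $p_{100}(1)$ is about $0.267$. Theorem~\ref{games} gives $0.334$. The infinite population limit is about $0.423$.

Finally, let $(a,b,c,d)=(3,3,4,1)$, $w=1$ and $N=100$. Here $B$ is the fitter type for $i>66$, so $\rho^{X_t}$ is not a supermartingale for any $\rho\in(0,1)$. Theorem~\ref{games} applies with $\rho_N=(83/99)^2$, and gives $p_{100}(1)>0.297$ and $1-p_{100}(50)<2.3\cdot10^{-8}$.

\section{Conclusion}
\label{conclusion}

Our results have the following biological interpretation.
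\begin{enumerate}
\item A type with a constant advantage that is not initially in the majority is at least as likely to fix in a Wright-Fisher population as in a Moran population of twice the size with the same initial frequency. The two probabilities differ by at most $7\%$ of the larger one.
\item The same ordering holds for a single deleterious mutant, once the population size exceeds a constant that does not depend on the fitness.
\item A strategy need not be dominant to take over a large population with positive probability. It suffices that it can invade and has the larger sum and the larger product of fitnesses.
\end{enumerate}

Two points remain open. We have not computed $N_1$, and we do not know whether one can take $N_1=3$, as Theorem~\ref{classical}(ii) suggests. Also, Theorem~\ref{large} does not cover games with $b>d$ in which the sums and the products rank the strategies differently, or one of them is tied.

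\section{Proofs}
\label{proofs}

Section~\ref{p1} proves the reflection principle, and Sections~\ref{p2}--\ref{p4} derive its consequences. Section~\ref{p5} treats deleterious mutants.

\subsection{Proofs of Lemma~\ref{profile} and Theorem~\ref{reflection}}
\label{p1}

\begin{proof}[Proof of Lemma~\ref{profile}]
With $x=i/N$, inequality \eqref{M} says that $\xi_N(i)\geq(1-\rho^x)/(1-\rho)$. Equivalently,
\[
\frac{\xi_N(i)}{1-\xi_N(i)}\geq\frac{1-\rho^x}{\rho^x-\rho}=\frac{e^s\sinh(sx)}{\sinh(s(1-x))}.
\]
Now use \eqref{odds}. The function $\ell_\rho$ is strictly increasing because $\sinh(y)/y$ is strictly increasing for $y>0$. The three identities follow by substitution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reflection}]
Put $r=\rho^{-1/2}$ and $u_t(j)=r^NE_j\rho^{X_t}$. Then $u_0(j)=r^{N-2j}$, and each $u_t$ is non-increasing. For $z>0$ define
\[
h_t(z)=\frac1{(1+rz)^N}\sum_{j=0}^N\binom Nj(rz)^ju_t(j).
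\]
This is the mean of $u_t$ under the binomial law with success odds $rz$, so $h_t$ is non-increasing. Moreover,
\[
u_{t+1}(i)=h_t(z_i),\qquad\mbox{where}\quad z_i=\frac{\xi_N(i)}{r(1-\xi_N(i))},\quad i\in\Omega_N^o.
\]
The function
\[
R(z):=h_0(z)=\Bigl(\frac{r+z}{1+rz}\Bigr)^N
\]
is strictly decreasing, with $R(1)=1$ and $R(1/z)=1/R(z)$. In this notation, \eqref{M} and \eqref{R} read
\begin{equation}
\label{hyp}
R(z_i)\leq u_0(i),\qquad z_iz_{N-i}\geq1.
\end{equation}

\noindent{\bf (a)} We prove by induction on $t$ that, for $0\leq j\leq N/2$,
\begin{equation}
\label{cone}
u_t(j)\leq u_0(j)\qquad\mbox{and}\qquad u_t(j)-1\leq u_0(j)\bigl(1-u_t(N-j)\bigr).
\end{equation}
Since $u_0(j)u_0(N-j)=1$, both relations are equalities when $t=0$, and also for every $t$ when $j=0$.

Assume \eqref{cone} at time $t$, and let $\varepsilon_j=r^j(u_t(j)-u_0(j))$ for $j\in\Omega_N$. As $r^{N-j}=r^ju_0(j)$, we have
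\[
\varepsilon_j+\varepsilon_{N-j}=r^j\bigl[u_t(j)-1-u_0(j)(1-u_t(N-j))\bigr].
\]
Thus \eqref{cone} says that $\varepsilon_j\leq0$ and $\varepsilon_j+\varepsilon_{N-j}\leq0$ for $j\leq N/2$. Consider the polynomial
\[
D(z)=\sum_{j=0}^N\binom Njz^j\varepsilon_j=(1+rz)^N\bigl(h_t(z)-R(z)\bigr).
\]
For $0<z\leq1$ and $j<N/2$,
\[
z^j\varepsilon_j+z^{N-j}\varepsilon_{N-j}=(z^j-z^{N-j})\varepsilon_j+z^{N-j}(\varepsilon_j+\varepsilon_{N-j})\leq0.
\]
The middle term of $D$, if there is one, is also non-positive. Hence $D(z)\leq0$. In addition,
\begin{align*}
(1+rz)^N\bigl[h_t(z)-1-R(z)(1-h_t(1/z))\bigr]&=D(z)+z^ND(1/z)\\
&=\sum_{j=0}^N\binom Njz^j(\varepsilon_j+\varepsilon_{N-j})\leq0.
\end{align*}
We have shown that, for $0<z\leq1$,
\begin{equation}
\label{coneh}
h_t(z)\leq R(z)\qquad\mbox{and}\qquad h_t(z)-1\leq R(z)\bigl(1-h_t(1/z)\bigr).
\end{equation}
In particular, monotonicity gives
\begin{equation}
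\label{sign}
h_t(1/z)\leq h_t(1)\leq R(1)=1.
\end{equation}

Now fix $1\leq i\leq N/2$ and take $z=\min\{z_i,1\}$. Then $R(z)\leq u_0(i)$ and $z_{N-i}\geq1/z$. Indeed, if $z_i\leq1$ this is \eqref{hyp}. If $z_i>1$, it follows from $u_0(i)\geq1$ and $z_{N-i}\geq z_i$. Therefore
\begin{equation}
\label{step1}
u_{t+1}(i)\leq h_t(z)\leq R(z)\leq u_0(i).
\end{equation}
By \eqref{coneh} and \eqref{sign}, we also have
\begin{equation}
\label{step2}
u_{t+1}(i)-1\leq R(z)\bigl(1-h_t(1/z)\bigr)\leq u_0(i)\bigl(1-h_t(1/z)\bigr)\leq u_0(i)\bigl(1-u_{t+1}(N-i)\bigr).
\end{equation}
This completes the induction. The first inequality in \eqref{cone} is $E_j\rho^{X_t}\leq\rho^j$. Absorption is certain, so $E_j\rho^{X_t}\to1-(1-\rho^N)p_N(j)$, and part (a) follows.

\medskip
\noindent{\bf (b)} We prove \eqref{cone} with both inequalities reversed. If this holds at time $t$, the computation above gives \eqref{coneh} with both inequalities reversed. For $1\leq i\leq N/2$, the hypothesis $R(z_i)\geq u_0(i)\geq1$ forces $z_i\leq1$. Hence
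\[
u_{t+1}(i)=h_t(z_i)\geq R(z_i)\geq u_0(i)\geq1.
\]
Since $z_{N-i}\leq1/z_i$, it follows that
\[
1-u_{t+1}(N-i)\leq1-h_t(1/z_i)\leq\frac{h_t(z_i)-1}{R(z_i)}\leq\frac{u_{t+1}(i)-1}{u_0(i)}.
\]
This completes the induction, and we again let $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{games}}
\label{p2}

The function $\gamma_N$ is a ratio of positive affine functions on $[1,N-1]$, and so it is monotone. The products $f_N(i)f_N(N-i)$ and $g_N(i)g_N(N-i)$ are positive affine functions of $(i-N/2)^2$. Hence $\gamma_N(i)\gamma_N(N-i)$ is monotone on $[1,N/2]$, and lies between $\gamma_N(1)\gamma_N(N-1)$ and $\gamma_N(N/2)^2$.

It follows that \eqref{R} holds with $\rho=\rho_N$. For $1\leq i\leq N/2$ we also have
\[
1/\gamma_N(i)\geq\rho_N^{-1/2}=\ell_{\rho_N}(1/2)\geq\ell_{\rho_N}(i/N),
\]
which is \eqref{M}. Theorem~\ref{reflection}(a) gives the lower bound.

The function $\log(1/\theta)/(1-\theta)$ decreases on $(0,1)$. Thus, for $1\leq i\leq N/2$,
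\[
1/\gamma_N(i)\leq r_N=\ell_{q(r_N)}(0+)\leq\ell_{\theta_N}(0+)\leq\ell_{\theta_N}(i/N).
\]
Also, $r_N\leq\ell_{q(r_N)}(1/2)$ gives $q(r_N)\leq r_N^{-2}\leq\gamma_N(N/2)^2$. Consequently $\gamma_N(i)\gamma_N(N-i)\geq\theta_N$, and Theorem~\ref{reflection}(b) gives the upper bound.\qed

\subsection{Proofs of Theorems~\ref{classical} and~\ref{summary}}
\label{p3}

We first fix some notation, which is also used in Section~\ref{p5}. For $x\in[0,1]$ and real $v$, let
\[
\sigma(x)=x(1-x),\qquad\phi(x)=x(1-x)(1-2x),\qquad\Lambda_x(v)=\log(1-x+xe^v),
\]
and
\[
y_v(x)=\Lambda_x'(v)=\frac{xe^v}{1-x+xe^v},\qquad\Delta_s(x)=\Lambda_x(s)-\Lambda_x(-s)-2sx.
\]
Under constant selection with relative fitness $e^v$ we have $\xi_N(i)=y_v(i/N)$. With $y=y_v(x)$,
\begin{equation}
\label{derivatives}
\Lambda_x''(v)=\sigma(y),\qquad\Lambda_x'''(v)=\phi(y),\qquad\Lambda_x''''(v)=\tfrac12\sigma(y)\bigl(3(1-2y)^2-1\bigr).
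\end{equation}
Every derivative of order at least two is $\sigma(y)$ times a polynomial in $y$, and hence is $O(\sigma(x))$ for bounded $v$. In particular, uniformly in $x$ and for bounded $s$,
\begin{equation}
\label{Delta}
\Delta_s(x)=\tfrac13s^3\phi(x)+O\bigl(|s|^5\sigma(x)\bigr).
\end{equation}
Finally, if $Y$ is $BIN(N,y)$, then its factorial moments give
\begin{equation}
\label{moments}
E\sigma(Y/N)=\bigl(1-\tfrac1N\bigr)\sigma(y),\qquad E\phi(Y/N)=\bigl(1-\tfrac1N\bigr)\bigl(1-\tfrac2N\bigr)\phi(y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{classical}]
Let $\rho=r^{-2}$.

\medskip
\noindent{\bf (i)} The inequality $p_N(i)\geq S_N(i,\rho)$ is a case of Theorem~\ref{games}. For $N=2$ we have $p_2(1)=r^2/(1+r^2)=S_2(1,\rho)$.

For strictness, apply the induction step in the proof of Theorem~\ref{reflection}(a) to $u_\infty=\lim_t u_t$. This function satisfies \eqref{cone} and is fixed by the transition kernel, and here $z_i=i/(N-i)$. For $i<N/2$, Lemma~\ref{profile} gives $R(z_i)<u_0(i)$, so \eqref{step1} is strict.

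It remains to consider $i=N/2$ with $N\geq4$. The function $h_\infty$ is strictly decreasing, because $u_\infty$ is non-increasing and not constant. Hence $h_\infty(1/z_1)<1$, and \eqref{step2} is strict at $i=1$. This means that $\varepsilon_1+\varepsilon_{N-1}<0$. Therefore $2D(1)=\sum_j\binom Nj(\varepsilon_j+\varepsilon_{N-j})<0$, that is, $u_\infty(N/2)<1=u_0(N/2)$.

We turn to the constant $k=0.93$. Let $q=q(r)$, so that $q\leq\rho$ as in Section~\ref{p2}. By \eqref{upper},
\[
\frac{p_N(i)}{S_N(i,\rho)}\leq\frac{1-q^i}{1-\rho^i}\cdot\frac{1-\rho^N}{1-q^N}\leq\frac{1-q}{1-\rho}.
\]
Put $v=1-q$, so that $r=-\log(1-v)/v$. The required inequality $k(1-q)\leq1-\rho$ becomes
\[
-\log(1-v)\geq v(1-kv)^{-1/2},\qquad0<v<1.
\]
Both sides vanish at $v=0$. Their derivatives are $(1-v)^{-1}$ and $(1-kv/2)(1-kv)^{-3/2}$, so it suffices to check that
\[
(1-kv)^3-(1-v)^2(1-kv/2)^2=vQ(v)
\]
is positive, where
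\[
Q(v)=0.14-0.481525\,v+0.558093\,v^2-0.216225\,v^3.
\]
These coefficients are exact. The quadratic $Q'$ is everywhere negative, since
\[
0.558093^2<0.312<3\cdot0.481525\cdot0.216225.
\]
Hence $Q(v)\geq Q(1)=0.07^3>0$ on $[0,1]$.

\medskip
\noindent{\bf (ii)} The binomial generating function gives $E_j\rho^{X_1}=\rho^je^{-N\Delta_s(j/N)}$. Summing the increments of $\rho^{X_t}$, we obtain
\[
(1-\rho^N)\bigl(p_N(i)-S_N(i,\rho)\bigr)=\rho^i-E_i\rho^{X_T}
=\sum_{j\in\Omega_N^o}G_s(i,j)\,\rho^j\bigl(1-e^{-N\Delta_s(j/N)}\bigr),
\]
where $G_s(i,j)$ is the expected number of visits to $j$. For fixed $N$ the matrix $G_s$ is analytic in $s$. By \eqref{Delta}, the right-hand side equals
\[
\frac{Ns^3}{3}\sum_jG_0(i,j)\phi(j/N)+O(s^4).
\]
By \eqref{moments}, the last sum is
\[
\phi(x)\sum_{t\geq0}\bigl(1-\tfrac1N\bigr)^t\bigl(1-\tfrac2N\bigr)^t=\frac{N^2}{3N-2}\,\phi(x).
\]
It remains to divide by $1-\rho^N=2Ns+O(s^2)$.
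\end{proof}

\begin{proof}[Proof of Theorem~\ref{summary}]
Since $\gamma_N$ is monotone on $[1,N-1]$, we have $\rho_N\leq\gamma^2$. Thus \eqref{main} follows from Theorem~\ref{games}. For the sharpness statements, take constant selection with $\gamma=e^{-s}$ and $s>0$ small. If $N/2<i<N$, the leading term in Theorem~\ref{classical}(ii) is negative. Also,
\[
S_N(i,e^{-ks})=x+\tfrac12kNs\,x(1-x)+O(s^2),
\]
and by Theorem~\ref{classical}(ii), $p_N(i)$ has this expansion with $k=2$. So every $k>2$ fails.
\end{proof}

\subsection{Proof of Theorem~\ref{large}}
\label{p4}

{\bf (i)} The upper bound is a case of \eqref{upper}. For the lower bound, choose $\rho_*\in(\rho_\infty,\rho^2)$. For large $N$ we have $\rho_N\leq\rho_*<\rho$, so Theorem~\ref{games} settles the case $i\leq N/2$. For $N/2<i<N$ and large $N$, monotonicity of $p_N$ gives
\[
1-p_N(i)\leq1-p_N(\lfloor N/2\rfloor)\leq\rho_*^{\lfloor N/2\rfloor}\leq\rho^{N-1}(1-\rho)\leq1-S_N(i,\rho).
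\]

As in \cite{CAMR}, we combine this estimate with a branching approximation. Let $\lambda=\bar b/\bar d$. Since $N\xi_N(j)\to\lambda j$ for each $j$, the variable $X_t$ converges in law to $Z_t$ for each fixed $t$, where $Z$ is the Galton-Watson process with Poisson$(\lambda)$ offspring and $Z_0=i$. We have $1-p_N(i)=E_i(1-p_N(X_t))$, and $\mathbf 1_{\{j=0\}}\leq1-p_N(j)\leq\rho^j$ for large $N$. Hence
\[
P(Z_t=0)\leq\liminf_{N\to\infty}(1-p_N(i))\leq\limsup_{N\to\infty}(1-p_N(i))\leq E\rho^{Z_t}.
\]
The iterates of the offspring generating function converge to $q(\lambda)$ on $[0,1)$. Thus both outer terms tend to $q(\lambda)^i$ as $t\to\infty$.

\medskip
\noindent{\bf (ii)} The first inequality in the last display holds for every game. If $b\leq d$, then $\lambda\leq1$ and $P(Z_t=0)\to1$, which proves the claim. Otherwise $b>d$, and $\bar a+\bar b<\bar c+\bar d$ forces $c>a$. Assumption~\ref{assume} then holds with the strategies interchanged. Part (i), applied to $B$, gives $p_N(i)\leq\rho^{N-i}$ for some $\rho<1$ and all large $N$.\qed

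\subsection{Proof of Theorem~\ref{deleterious}}
\label{p5}

Write $\gamma=e^s$ with $s>0$. The fixation probability under constant relative fitness $e^{-s}$ is non-decreasing in the initial state. The success probabilities of the game are at least as large as those of this chain, so that function is subharmonic for the game. By optional stopping, it suffices to treat constant selection. We therefore assume that $\xi_N(i)=y_{-s}(i/N)$, and prove that
\begin{equation}
\label{goal}
p_N(1)>e^{-L(2s)},\qquad\mbox{where}\quad L(v)=\log\sum_{k=0}^{N-1}e^{kv}.
\end{equation}

Let $H(y,z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z}$ be the relative entropy of two Bernoulli laws. Direct substitution gives
\begin{equation}
\label{entropy}
H\bigl(y,y_{-s}(x)\bigr)=2s(y-x)-\Delta_s(x)+H\bigl(y,y_s(x)\bigr).
\end{equation}
We treat small, large and intermediate values of $s$ separately.

\medskip
\noindent{\bf Step 1: small $s$.} Let $K\geq1$ be a constant to be chosen, and let $s\leq1/(2K)$. Define $\delta\in(0,s)$ by
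\begin{equation}
\label{delta}
\delta(2s-\delta)=\frac{2s^2}{3N}(1-Ks).
\end{equation}
Then $\delta\leq s/N$. Put
\[
\Psi(x)=(2s-\delta)x-\frac{s^2}{3}\sigma(x)+\frac{7s^3}{54}\phi(x).
\]
We claim that $\exp(N\Psi(X_t/N))$ is a submartingale if $K$ is large and $s$ is small, uniformly in $N$.

Fix $i\in\Omega_N^o$, and write $x=i/N$, $\sigma=\sigma(x)$ and $\tau=1-2x$. Let
\[
v=s-\delta-s^2\tau/3,\qquad y=y_v(x),
\]
and let $Y$ be $BIN(N,y)$. A change of measure and Jensen's inequality give
\[
J:=\frac1N\log E_ie^{N\Psi(X_1/N)}-\Psi(x)\geq E\Psi(Y/N)-\Psi(x)-H\bigl(y,y_{-s}(x)\bigr).
\]
By \eqref{entropy}, the right-hand side equals
\[
\Delta_s(x)-H\bigl(y,y_s(x)\bigr)-\delta(y-x)-\frac{s^2}3\bigl[E\sigma(Y/N)-\sigma\bigr]+\frac{7s^3}{54}\bigl[E\phi(Y/N)-\phi(x)\bigr].
\]
Let $\mathcal E$ stand for any quantity whose absolute value is at most an absolute constant, independent of $K$, times $\sigma\,(s^5+s^3/N)$. We have $H(y,y_s(x))=\Lambda_x(s)-\Lambda_x(v)-(s-v)\Lambda_x'(v)$. Hence Taylor's formula and \eqref{derivatives}--\eqref{moments} yield
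\begin{align*}
\Delta_s(x)&=\sigma\,\frac{s^3\tau}3+\mathcal E,\\
H\bigl(y,y_s(x)\bigr)&=\sigma\Bigl(\frac{\delta^2}2+\frac{s^4\tau^2}{18}\Bigr)+\mathcal E,\\
\delta(y-x)&=\sigma\,\delta(s-\delta)+\mathcal E,\\
\frac{s^2}3\bigl[E\sigma(Y/N)-\sigma\bigr]&=\sigma\Bigl(\frac{s^3\tau}3-\frac{s^4\tau^2}9+\frac{s^4(3\tau^2-1)}{12}-\frac{s^2}{3N}\Bigr)+\mathcal E,\\
\frac{7s^3}{54}\bigl[E\phi(Y/N)-\phi(x)\bigr]&=\sigma\,\frac{7s^4(3\tau^2-1)}{108}+\mathcal E.
\end{align*}
The terms involving $\tau$ cancel, and by \eqref{delta} we are left with
\[
J\geq\sigma\Bigl(\frac{s^4}{54}+\frac{Ks^3}{3N}\Bigr)+\mathcal E.
\]
Fix $K$ large, and then $s_0$ small. Then $J\geq0$ for all $s\leq s_0$, all $N$ and all $i$, which proves the claim.

Let $\omega=2s-\delta\in(s,2s)$. We have $\Psi(0)=0$, $\Psi(1)=\omega$ and $N\Psi(1/N)=\omega-\beta$, where
\[
\beta=\frac{s^2}3\Bigl(1-\frac1N\Bigr)(1+O(s)).
\]
Here and below the error terms are uniform in $N$. Optional stopping gives
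\[
p_N(1)\geq\frac{e^{\omega-\beta}-1}{e^{N\omega}-1}=e^{-L(\omega)}\,\frac{e^{\omega-\beta}-1}{e^\omega-1}.
\]
By the mean value theorem and \eqref{delta},
\[
\log\frac{e^\omega-1}{e^{\omega-\beta}-1}=\frac\beta\omega(1+O(s))=\delta\,\frac{N-1}2(1+O(s)).
\]
The function $\mathcal L(z)=\coth z-1/z$ is increasing on $(0,\infty)$ and satisfies $\mathcal L(z)\geq c_0\min\{z,1\}$ for some $c_0>0$. Therefore
\[
L'(s)=\frac{N-1}2+\frac N2\mathcal L(Ns/2)-\frac12\mathcal L(s/2)\geq\frac{N-1}2\bigl(1+\mathcal L(Ns/2)\bigr).
\]
Since $L$ is convex, $L(2s)-L(\omega)\geq\delta L'(s)$. Combining these estimates, we obtain
\[
\log p_N(1)+L(2s)\geq\delta\,\frac{N-1}2\bigl(c_0\min\{Ns/2,1\}-C_0s\bigr)
\]
with an absolute constant $C_0$. Decrease $s_0$ so that $C_0s_0<c_0$. Then \eqref{goal} holds for all $s\leq s_0$ and all $N>2C_0/c_0$.

\medskip
\noindent{\bf Step 2: large $s$.} As $L(2s)\geq2(N-1)s$, in the remaining cases it is enough to prove
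\begin{equation}
\label{goal2}
p_N(1)>e^{-2(N-1)s}.
\end{equation}
For every $s>0$ we have $e^{-s}i/N\leq\xi_N(i)\leq i/N$. If $1\leq i\leq j\leq2i$ and $j\leq N/2$, then
\[
P_i(X_1=j)\geq\Bigl(\frac Nj\Bigr)^j\Bigl(\frac{e^{-s}i}N\Bigr)^j\Bigl(1-\frac iN\Bigr)^N\geq(2e^s)^{-j}4^{-i}\geq e^{-(s+3)j}.
\]
Given $1\leq m\leq N/2$, let $n=\lceil\log_2m\rceil$ and $j_k=\lceil m2^{k-n}\rceil$. Then $j_0=1$, $j_n=m$, $j_k\leq j_{k+1}\leq2j_k$ and $j_1+\cdots+j_n\leq3m$. Following this path gives, for every $s>0$,
\begin{equation}
\label{doubling}
p_N(1)\geq e^{-3(s+3)m}p_N(m).
\end{equation}
Let $N\geq12$ and $m=\lceil N/12\rceil\leq N/6$. Since $p_N(m)\geq\xi_N(m)^N\geq(e^{-s}/12)^N$, we obtain $p_N(1)\geq e^{-N(3s/2+4)}$. For $s>12$ we have $N(3s/2+4)<11Ns/6\leq2(N-1)s$, and \eqref{goal2} follows.

\medskip
\noindent{\bf Step 3: $s\in[s_0,12]$.} Take a finite path $x_0,\ldots,x_n\in(0,1)$ with $x_0<1/2$, set $x_{n+1}=1$, and define its cost by
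\[
C(s)=3(s+3)x_0+\sum_{t=0}^nH\bigl(x_{t+1},y_{-s}(x_t)\bigr).
\]
Since $j$ is a mode of $BIN(N,j/N)$, we have
\[
P_i(X_1=j)\geq(N+1)^{-1}e^{-NH(j/N,\,\xi_N(i))}.
\]
Apply \eqref{doubling} with $m=\lceil Nx_0\rceil$, and then follow the states $\lceil Nx_t\rceil$. This gives
\begin{equation}
\label{path}
p_N(1)\geq e^{-N(C(s)+o(1))}\quad\mbox{as }N\to\infty,\mbox{ uniformly in }s\in[s_0,12].
\end{equation}

We next show that for each $s>0$ some path has $C(s)<2s$. Start with the doubly infinite sequence $\hat x_t=e^{ts}/(1+e^{ts})$, $t\in\mathbb Z$. It satisfies $\hat x_{t+1}=y_s(\hat x_t)$ and $\hat x_{-t}=1-\hat x_t$. The smooth function $\Delta_s$ vanishes at $0$ and $1$, and $\Delta_s(1-x)=-\Delta_s(x)$. Hence $\sum_t\Delta_s(\hat x_t)$ converges absolutely and equals zero. By \eqref{entropy},
\[
\sum_{t\in\mathbb Z}H\bigl(\hat x_{t+1},y_{-s}(\hat x_t)\bigr)=2s.
\]
Now replace $\hat x_0=1/2$ by $1/2-\eta$, leaving the other points unchanged. In \eqref{entropy} the telescoping terms still sum to $2s$, and the two affected terms $H(\hat x_{t+1},y_s(\hat x_t))$ are $O(\eta^2)$. The total is therefore
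\[
2s+\eta\,\Delta_s'(1/2)+O(\eta^2),\qquad\mbox{where}\quad\Delta_s'(1/2)=4\tanh(s/2)-2s<0.
\]
Fix $\eta>0$ so small that this is less than $2s$. Keep only the points with $|t|\leq M$, and append the final point $1$. The two additional costs, $3(s+3)\hat x_{-M}$ and $-\log y_{-s}(\hat x_M)$, tend to zero as $M\to\infty$. For large $M$ we thus obtain a finite path with $C(s)<2s$.

The cost of a fixed path is continuous in $s$. By compactness, there are finitely many paths and a constant $\kappa>0$ such that, for each $s\in[s_0,12]$, one of them has $C(s)\leq2s-\kappa$. By \eqref{path}, inequality \eqref{goal2} holds on the whole interval for all sufficiently large $N$.

The theorem follows by taking $N_1$ to be the largest of the three thresholds.\qed

\begin{thebibliography}{99}

\bibitem{Bridge} A.~Alexandre, A.~Abbara, C.~Fruet, C.~Loverdo and A.-F.~Bitbol, Bridging Wright-Fisher and Moran models, arXiv:2407.12560.

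\bibitem{AS} T.~Antal and I.~Scheuring, Fixation of strategies for an evolutionary game in finite populations, \emph{Bull. Math. Biol.} 68 (2006), 1923--1944.

\bibitem{Arnold} B.~C.~Arnold, A modification of a result due to Moran, \emph{J. Appl. Probab.} 5 (1968), 220--223.

\bibitem{AM} M.~Assaf and M.~Mobilia, Large fluctuations and fixation in evolutionary games, \emph{J. Stat. Mech.} (2010), P09009.

\bibitem{BS} M.~J.~Buckley and E.~Seneta, On Arnold's treatment of Moran's bounds, \emph{Adv. Appl. Probab.} 15 (1983), 212--213.

\bibitem{BE} R.~B\"urger and W.~J.~Ewens, Fixation probabilities of additive alleles in diploid populations, \emph{J. Math. Biol.} 33 (1995), 557--575.

\bibitem{Cash} W.~S.~Cash, An improved solution for the ultimate probability of fixation of a favorable allele, \emph{Biometrics} 33 (1977), 528--532.

\bibitem{CS} F.~A.~C.~C.~Chalub and M.~O.~Souza, Fixation in large populations: a continuous view of a discrete problem, \emph{J. Math. Biol.} 72 (2016), 283--330.

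\bibitem{CAMR} T.~Chumley, O.~Aydogmus, A.~Matzavinos and A.~Roitershtein, Moran-type bounds for the fixation probability in a frequency-dependent Wright-Fisher model, \emph{J. Math. Biol.} 76 (2018), 1--35; arXiv:1609.00838.

\bibitem{Ewens} W.~J.~Ewens, \emph{Mathematical Population Genetics I}, 2nd ed., Springer, 2004.

\bibitem{IN} L.~A.~Imhof and M.~A.~Nowak, Evolutionary game dynamics in a Wright-Fisher process, \emph{J. Math. Biol.} 52 (2006), 667--681.

\bibitem{Kimura} M.~Kimura, On the probability of fixation of mutant genes in a population, \emph{Genetics} 47 (1962), 713--719.

\bibitem{Moran} P.~A.~P.~Moran, The survival of a mutant gene under selection. II, \emph{J. Austral. Math. Soc.} 1 (1960), 485--491.

\bibitem{NSTF} M.~A.~Nowak, A.~Sasaki, C.~Taylor and D.~Fudenberg, Emergence of cooperation and evolutionary stability in finite populations, \emph{Nature} 428 (2004), 646--650.

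\bibitem{SH} G.~Sella and A.~E.~Hirsh, The application of statistical physics to evolutionary biology, \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 9541--9546.

\end{thebibliography}

\end{document}
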